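# Rank Centrality: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank Centrality scores items by the stationary distribution of a random walk built from pair-wise comparisons. Negahban, Oh and Shah bounded its Euclidean error under the Bradley-Terry-Luce (BTL) model on an arbitrary connected comparison graph. Their proof and its later simplification both compare the observed walk with an ideal reversible one, and so must control the operator norm of a random matrix.

We prove the same theorem in about a page, from a quadratic identity and Hoeffding's inequality for scalar sums. The two win fractions on an edge always add up to one. As a result, the quadratic form of the observed walk dominates that of the comparison graph for every outcome of the comparisons, and only one random number per item remains to be controlled. The proof recovers the original constants and lowers the dependence on the dynamic range $b$ from $b^{5/2}$ to $b$.

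## 1. Introduction

Match results, purchases and votes often tell us only which of two items was preferred. Rank Centrality, due to Negahban, Oh and Shah (2017), turns such data into scores. It runs a random walk that tends to move from the loser of a comparison to the winner, and reports the stationary distribution. The main theorem of that paper says that, under the BTL model, these scores are close to the true ones, with an error governed by the spectral gap of the comparison graph.

Our aim is a proof of this theorem which (a) uses only elementary tools, (b) covers all graphs and degrees by one argument, and (c) loses nothing in the hypothesis, the error or the probability of failure.

**Related work.** The original proof treats the observed transition matrix $P$ as a perturbation of its mean $\tilde P$. It has three parts:

1. A perturbation bound, obtained by following the power iteration in a weighted norm.
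2. A bound on $\|P-\tilde P\|_2$, proved separately for small and large degrees. The second case uses a matrix Bernstein inequality of Tropp (2012).
3. A bound on the two-sided spectral gap of $\tilde P$, by the comparison method of Diaconis and Saloff-Coste (1993).

The simplest earlier analysis we know is that of Chen, Fan, Ma and Wang (2019); see also the monograph of Chen, Chi, Fan and Ma (2021). It replaces the first part by a direct eigenvector perturbation inequality, whose numerator is the residual of the true scores under $P$. This removes a logarithmic factor for Erdős-Rényi graphs. We use the same residual. Their inequality, however, still needs the second and third parts as input.

Other work changes the algorithm or the norm. Agarwal, Patil and Agarwal (2018) analyze a faster walk, and Lee, Makur and Singh (2026) prove entrywise bounds on semi-random graphs. Yang and Ma (2026) use a contraction of level sets to obtain entrywise error $O(b\log^{3/2}n/\sqrt{k\lambda})$ for the log-scores on any connected graph, once $k\lambda\gtrsim b^2\log n$. Here $n$ is the number of items, $k$ the number of comparisons per edge, and $\lambda$ the algebraic connectivity. Their bound is already linear in $b$, and it is better than ours on poorly connected graphs. On regular expanders with bounded $b$ it exceeds the bound of Negahban, Oh and Shah by a factor of $\log n$, so it does not imply their theorem.

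The algebra we use is standard: the symmetric part of a directed Laplacian is an undirected Laplacian plus a diagonal matrix of imbalances. The balanced case appears in Fill (1991) and in Olfati-Saber and Murray (2004). For a recent use of the imbalance term, see Kastendiek, Niehues and Hellmann (2026).

**Our contributions.** We apply this algebra to the observed walk, weighted by the true scores $w$. If $A_{ij}$ is the fraction of the comparisons between $i$ and $j$ that $j$ won, the undirected Laplacian has edge weights

$$
w_iA_{ij}+w_jA_{ji}\;\ge\;\min(w_i,w_j).
$$

This inequality holds for all data, even when each pair is compared once. The noise therefore matters only through the $n$ imbalances, each of which is a sum of independent bounded variables. The proof for general graphs needs no random matrix bound and never examines the ideal chain $\tilde P$.

**Organization.** Section 2 recalls the model and the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 concludes. The whole proof of the main theorem is in Section 4.1.

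**Notation.** We write $[n]=\{1,\dots,n\}$, with $n\ge2$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\infty$ is the maximum norm. A sum over $\{i,j\}\in E$ counts each edge once, while $\sum_{i,j}$ runs over ordered pairs. Logarithms are natural.

## 2. Model, Problem Statement and Algorithm

### 2.1. Model

**Bradley-Terry-Luce model.** Item $i\in[n]$ has an unknown score $w_i>0$, and $j$ beats $i$ with probability $w_j/(w_i+w_j)$. Only ratios matter, so we normalize $\sum_iw_i=1$. Thus $w$ is the vector that Negahban, Oh and Shah call $\tilde\pi$. The dynamic range is $b=w_{\max}/w_{\min}$.

**Sampling model.** Let $G=([n],E)$ be a connected graph. Each pair in $E$ is compared $k$ times, and all comparisons are independent. Let $Y^l_{ij}=1-Y^l_{ji}$ be the indicator that $j$ wins its $l$-th comparison with $i$. Set $A_{ij}=\frac1k\sum_{l=1}^kY^l_{ij}$ if $\{i,j\}\in E$, and $A_{ij}=0$ otherwise. Then

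$$
A_{ij}+A_{ji}=1\qquad\text{for all }\{i,j\}\in E. \tag{1}
$$

The problem is to estimate $w$ from $A$.

### 2.2. Rank Centrality

Let $\partial i$ be the set of neighbors of $i$, and let $d_i=|\partial i|$, with extreme values $d_{\min}$ and $d_{\max}$. The algorithm forms the transition matrix

$$
P_{ij}=\frac{A_{ij}}{d_{\max}}\quad(i\ne j),\qquad P_{ii}=1-\frac1{d_{\max}}\sum_jA_{ij}.
$$

It iterates $p_{t+1}^T=p_t^TP$ from any distribution $p_0$ and outputs the limit $\pi$. We call the output *well defined* if $P$ has a unique stationary distribution and $p_t$ converges to it for every $p_0$. The stationarity condition $\pi^TP=\pi^T$ is equivalent to the balance equations

$$
\sum_j(\pi_iA_{ij}-\pi_jA_{ji})=0\qquad\text{for all }i\in[n]. \tag{2}
$$

## 3. Main Results

### 3.1. Rank Centrality: Error bound for general graphs

Let $B$ be the adjacency matrix of $G$, and let $D$ be the diagonal matrix of degrees. Denote the eigenvalues of $D^{-1}B$ by $1=\mu_1\ge\dots\ge\mu_n$. The original theorem is stated in terms of

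$$
\xi=1-\max\{\mu_2,-\mu_n\},\qquad \kappa=d_{\max}/d_{\min}.
$$

Our proof works with the algebraic connectivity $\lambda>0$, the second smallest eigenvalue of $D-B$. It is the largest number such that

$$
\sum_{\{i,j\}\in E}(y_i-y_j)^2\;\ge\;\lambda\|y\|^2\qquad\text{whenever }\sum_iy_i=0. \tag{3}
$$

**Theorem 1.** *In the model of Section 2.1, fix any $C\ge8$ and suppose that*

$$
k\;\ge\;\frac{18\,C\,b^2\,d_{\max}\log n}{\lambda^2}. \tag{4}
$$

*Then, with probability at least $1-2n^{-C/8}$, the output of Rank Centrality is well defined and*

$$
\frac{\|\pi-w\|}{\|w\|}\;\le\;\frac b\lambda\sqrt{\frac{8C\,d_{\max}\log n}{k}}. \tag{5}
$$

*In particular, if $\xi>0$ and $k\ge4C^2b^5\kappa^2\log n/(d_{\max}\xi^2)$, then with probability at least $1-4n^{-C/8}$,*

$$
\frac{\|\pi-w\|}{\|w\|}\;\le\;\frac{C\,b^{5/2}\kappa}{\xi}\sqrt{\frac{\log n}{k\,d_{\max}}}. \tag{6}
$$

The last assertion is Theorem 1 of Negahban, Oh and Shah (2017), whose hypothesis cannot be met when $\xi=0$.

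### 3.2. Rank Centrality: Error bound for random graphs

Inserting the degrees and connectivity of a random graph into Theorem 1 gives the following.

**Theorem 2.** *Let each pair belong to $E$ independently with probability $d/n$. Fix $C\ge8$, and suppose that $d\ge10C^2\log n$ and $kd\ge144\,C\,b^2\log n$. Then, with probability at least $1-4n^{-C/8}$, the output is well defined and*

$$
\frac{\|\pi-w\|}{\|w\|}\;\le\;8b\sqrt{\frac{C\log n}{kd}}.
$$

This contains Theorem 2 of Negahban, Oh and Shah. That result assumes $kd\ge128C^2b^5\log n$ and gives the error $8Cb^{5/2}\sqrt{\log n/(kd)}$ with probability at least $1-10n^{-C/8}$.

### 3.3. Rank Centrality: Error bound at fixed confidence

At a fixed confidence level, the factor $\log n$ is needed only in the sample size condition.

**Theorem 3.** *In the setting of Theorem 1, assume (4) and let $\delta\in(0,1)$. With probability at least $1-2n^{-C/8}-\delta$,*

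$$
\frac{\|\pi-w\|}{\|w\|}\;\le\;4\Big(1+\sqrt{2\log(1/\delta)}\Big)\frac b\lambda\sqrt{\frac{d_{\max}}k}.
$$

**Remarks.** First, (5) applies to bipartite graphs, for which $\xi=0$. Second, for random graphs with fixed $b$ and $\delta$, Theorem 3 gives the rate $1/\sqrt{kd}$, first obtained by Chen et al. (2019). Third, the proof of Theorem 1 uses independence only among the comparisons that involve a given item.

## 4. Proofs

### 4.1. Proof of Theorem 1: General graph

Define the *imbalance* of the true scores at item $i$ by

$$
r_i=\sum_j(w_jA_{ji}-w_iA_{ij}).
$$

By (2), $w$ is stationary exactly when $r=0$. The first lemma is a quantitative version of this fact, and it is deterministic.

**Lemma 1.** *Suppose that $\|r\|_\infty\le s\,w_{\max}$ and $\|r\|\le s\|w\|$ for some $s\le\lambda/(6b)$. Then the output of Rank Centrality is well defined and*

$$
\|\pi-w\|\le\frac{4b}\lambda\|r\|.
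$$

The second lemma says that the imbalances are small.

**Lemma 2.** *Let $C\ge8$ and $s=\sqrt{C\,d_{\max}\log n/(2k)}$. With probability at least $1-2n^{-C/8}$, we have $\|r\|_\infty\le s\,w_{\max}$ and $\|r\|\le s\|w\|$.*

*Proof of Theorem 1.* For the value of $s$ in Lemma 2, condition (4) says precisely that $s\le\lambda/(6b)$. The two lemmas then give $\|\pi-w\|\le(4bs/\lambda)\|w\|$, which is (5).

To deduce (6) we use the standard inequality $\lambda\ge\xi d_{\min}$. To see it, let $\sum_iy_i=0$ and choose $a$ with $\sum_id_i(y_i-a)=0$. The variational characterization of $\mu_2$ gives

$$
\sum_{\{i,j\}\in E}(y_i-y_j)^2\ge(1-\mu_2)\sum_id_i(y_i-a)^2\ge\xi d_{\min}\|y\|^2.
$$

Hence $d_{\max}/\lambda^2\le\kappa^2/(d_{\max}\xi^2)$. Since $b\ge1$ and $18C\le4C^2$, the hypothesis of (6) implies (4). Since $\sqrt{8C}\le C$, the bound (5) implies (6). ∎

#### 4.1.1. Proof of Lemma 1

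Let $\pi$ be any real solution of (2) with $\sum_i\pi_i=1$. Write

$$
\pi_i=w_i(c+y_i),\qquad\sum_iy_i=0,
$$

so that $c$ is the average of the ratios $\pi_i/w_i$. Then (2) reads

$$
\sum_j(w_iA_{ij}y_i-w_jA_{ji}y_j)=c\,r_i.
$$

Multiplying by $2y_i$ and summing over $i$ gives the first equation below. The second follows from the definition of $r$.

$$
\sum_{i,j}w_iA_{ij}(2y_i^2-2y_iy_j)=2c\langle r,y\rangle,
\qquad
\sum_{i,j}w_iA_{ij}(y_j^2-y_i^2)=\sum_ir_iy_i^2.
$$

Adding them completes the square:

$$
\sum_{\{i,j\}\in E}(w_iA_{ij}+w_jA_{ji})(y_i-y_j)^2\;=\;2c\langle r,y\rangle+\sum_ir_iy_i^2. \tag{7}
$$

By (1), every coefficient on the left is at least $w_{\min}$. So (3) and the Cauchy-Schwarz inequality give

$$
\lambda w_{\min}\|y\|^2\le2|c|\,\|r\|\,\|y\|+\|r\|_\infty\|y\|^2.
$$

Put $z=w_{\max}\|y\|/\|w\|$ and $\rho=b\|r\|/(\lambda\|w\|)$. The hypotheses give $\|r\|_\infty\le\lambda w_{\min}/6$ and $\rho\le1/6$. The last display therefore yields

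$$
\tfrac56\,z\le2|c|\rho. \tag{8}
$$

Since $\pi$ and $w$ both sum to one, $c=1-\langle w,y\rangle$. As $\|w\|^2\le w_{\max}$, this gives $|c|\le1+\|w\|\|y\|\le1+z$. By (8), $\frac56z\le2\rho+\frac13z$, and so $z\le4\rho$.

Finally, $\pi_i-w_i=w_i(y_i-\langle w,y\rangle)$. A variance is at most the second moment, so

$$
\|\pi-w\|^2\le w_{\max}\sum_iw_i\big(y_i-\langle w,y\rangle\big)^2\le w_{\max}\sum_iw_iy_i^2\le z^2\|w\|^2.
$$

Thus $\|\pi-w\|\le4\rho\|w\|=4b\|r\|/\lambda$.

It remains to check that the output is well defined. The real solutions of (2) with sum one form an affine space, which contains every stationary distribution of $P$. We have just shown that this space is bounded, so it is a single point. Hence $P$ has exactly one recurrent class. By (1), $P_{jj}\ge\sum_{i\ne j}P_{ij}$, so every state that can be entered has a self-loop. The recurrent class is therefore aperiodic, and $p_t\to\pi$ from every start. ∎

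#### 4.1.2. Proof of Lemma 2

We use the inequality of Hoeffding (1963): if $S$ is a sum of independent centered variables lying in intervals of lengths $\ell_m$, then $\mathbb P\big(S^2>\frac u2\sum_m\ell_m^2\big)\le2e^{-u}$ for $u>0$.

By (1),

$$
r_i=\sum_{j\in\partial i}\sum_{l=1}^k\frac{w_j-(w_i+w_j)Y^l_{ij}}k. \tag{9}
$$

The terms are independent and centered, and they lie in intervals of lengths $(w_i+w_j)/k$. Take $u=(C/4)\log n$. Outside an event of probability at most $2ne^{-u}\le2n^{-C/8}$, every $i$ satisfies

$$
r_i^2\le\frac u{2k}\sum_{j\in\partial i}(w_i+w_j)^2\le\frac uk\sum_{j\in\partial i}(w_i^2+w_j^2).
$$

Note that $s^2=2u\,d_{\max}/k$. The right side is thus at most $s^2w_{\max}^2$, and its sum over $i$ is $(2u/k)\sum_id_iw_i^2\le s^2\|w\|^2$. ∎

### 4.2. Proof of Theorem 2: Random sampling

We need two standard facts about the graph, neither of which involves the comparisons. The first is $\mathbb P(d_{\max}>2d)\le ne^{-d/3}$. It follows from Chernoff's bound, since each degree is binomial with mean at most $d$.

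The second is $\mathbb P(\lambda\le d/2)\le ne^{-d/16}$, for which we quote the matrix Chernoff bound (Tropp 2012, Theorem 1.1). Let $X$ be a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $R$, with $\mathbb EX=\mu I$. The bound gives

$$
\mathbb P\big(\lambda_{\min}(X)\le\mu/2\big)\le m\,e^{-\mu/(8R)}.
$$

Apply it to $D-B=\sum_{i<j}B_{ij}(e_i-e_j)(e_i-e_j)^T$, restricted to the vectors with sum zero. There $m=n-1$, $R=2$ and $\mu=d$.

Since $d/16\ge5C\log n$, we have $d_{\max}\le2d$ and $\lambda\ge d/2$ outside an event of probability at most $2n^{1-5C}\le2n^{-C/8}$. Such a graph is connected and satisfies $d_{\max}/\lambda^2\le8/d$. Thus $kd\ge144Cb^2\log n$ implies (4). Applying Theorem 1 conditionally on $G$ gives the claim. ∎

### 4.3. Proof of Theorem 3: Fixed confidence

By Lemmas 1 and 2, $\|\pi-w\|\le4b\|r\|/\lambda$ with probability at least $1-2n^{-C/8}$. It suffices to estimate $\|r\|$ more closely.

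Let $\sigma^2=d_{\max}\|w\|^2/k$. Each term of (9) has variance $w_iw_j/k^2$, so

$$
(\mathbb E\|r\|)^2\le\mathbb E\|r\|^2=\frac2k\sum_{\{i,j\}\in E}w_iw_j\le\sigma^2.
$$

We use the bounded differences inequality (McDiarmid 1989). It says that if changing the $m$-th of several independent inputs changes $f$ by at most $c_m$, then $\mathbb P(f>\mathbb Ef+a)\le\exp(-2a^2/\sum_mc_m^2)$ for $a>0$.

Changing one comparison on the edge $\{i,j\}$ changes $\|r\|$ by at most $\sqrt2(w_i+w_j)/k$. The squares of these quantities, summed over all comparisons, total at most $4\sigma^2$. Hence $\|r\|\le\big(1+\sqrt{2\log(1/\delta)}\big)\sigma$ with probability at least $1-\delta$. ∎

## 5. Discussion

The error bound for Rank Centrality rests on two facts. The true scores nearly satisfy the observed balance equations (Lemma 2). These equations are stable, because a comparison contributes to the left side of (7) whichever item wins it (Lemma 1). Neither fact requires an estimate of $\|P-\tilde P\|_2$.

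The argument concerns the limit of the power iteration. The original proof also yields a rate of convergence to that limit, which is not part of the theorem and which we have not reproved. It would be interesting to know whether an equally short argument works under the weaker condition $k\lambda\gtrsim b^2\log n$ of Yang and Ma (2026).
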